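# On count regression corrections that never worsen their parametric start

Claude

*Autonomous unpublished manuscript*

**Abstract**

A semiparametric count regression estimator multiplies a positive parametric start $r$ by a discrete kernel estimate of a correction factor. We ask for which kernels and starts the corrected curve fits every sample at least as well as $r$. For squared error, and for all power deviances of index $0\le p\le3$ with positive responses, we give a necessary and sufficient condition involving only the kernel and $r^{2-p}$. The discrete triangular, binomial, Poisson and negative binomial kernels violate it on $\mathbb N$ for every start and bandwidth. For the geometric kernel $h^{|x-z|}$ we obtain sharp bandwidth rules in terms of the slope of $\log r$. With the start $e^{\beta x}$, the correction never increases the residual sum of squares if $h\le e^{-2|\beta|}$, and otherwise it can multiply that sum by an arbitrarily large factor. For log-linear starts in any dimension, a random walk kernel shows the same dichotomy. For such starts we also give the exact condition for product geometric kernels, apart from one borderline case.

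*Key words:* Discrete associated kernel, Excessive measure, Geometric kernel, Multiplicative correction factor, Nadaraya-Watson estimator, Power deviance.

*2000 MSC:* 62G08, 62J02, 15B48

## 1 Introduction

Consider independent observations $(X_i,Y_i)$, $i=1,\dots,n$, with values in $\mathbb N^d\times\mathbb R$, from the model

$$Y_i=m(X_i)+\epsilon_i, \tag{1}$$

where $\mathbb E(\epsilon_i|X_i)=0$. Abdous et al. (2012) estimate $m$ by choosing a positive parametric start $r$ and correcting it with a discrete associated kernel $K(x,z)=K_{x,h}(z)$:

$$\widehat m_n(x)=r(x)\widehat\omega_n(x),\qquad \widehat\omega_n(x)=\frac{\sum_{i=1}^nK(x,X_i)\,Y_i/r(X_i)}{\sum_{i=1}^nK(x,X_i)}. \tag{2}$$

For continuous covariates see Glad (1998), Martins-Filho et al. (2008) and Fan et al. (2009). These works mainly compare the guided estimator with the unguided one, through asymptotic expansions.

We compare $\widehat m_n$ with its own start. The question is suggested by the two tables of Abdous et al. (2012). With their triangular kernel and a small bandwidth, the correction lowers the root mean squared error (RMSE) of the start. With $h=3.5$ it raises it, from 0.500 to 0.521 on mortality data and from 2.427 to 2.479 on sales data. When can this be ruled out before looking at the design and the responses?

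Two lines of earlier work are close. First, a positive definite kernel gives a Nadaraya-Watson matrix with eigenvalues in $[0,1]$ (Di Marzio and Taylor, 2008; Cornillon et al., 2008). This controls the residuals in a norm weighted by a kernel estimate of the design density. It does not control the RMSE, even for a constant start (Section 4.1). Second, for a symmetric kernel and the gamma deviance, in which the size of $r$ plays no role, the gain from the correction turns out to be the Bregman divergence that Gallego et al. (2020) derive from the entropy of Leinster and Cobbold (2012). Miller (2026) disproved their conjecture on the concavity of this entropy, and proved concavity for the univariate Laplace kernel from the signs of the inverse kernel matrix. Our Theorem 2 extends that sign argument. Our concern is the interaction between kernel and start, which arises for every other power deviance and which these results do not address.

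Section 2 gives the general criterion. Section 3 turns it into sharp bandwidth rules and a finite-sample bias bound, and treats several covariates. Section 4 returns to the kernels and starts used in practice. All proofs are collected in Section 5.

## 2 Safe kernels for a given start

Let $\mathcal X\subset\mathbb Z^d$ be the set of possible covariate values. We assume only that $K(x,z)\ge0$ and $K(x,x)>0$. Factors depending on $x$ alone cancel in (2) and will be omitted. The fit of a positive function $\mu$ is measured by the power deviance

$$\mathcal D_p(\mu)=\sum_{i=1}^n\ell_p\{Y_i,\mu(X_i)\},\qquad \ell_p(y,\mu)=2\int_\mu^y(y-t)\,t^{-p}\,dt. \tag{3}$$

The values $p=0,1,2,3$ give the residual sum of squares and the Poisson (Kullback-Leibler), gamma and inverse Gaussian deviances.

We call $K$ **$p$-safe for $r$** if $\mathcal D_p(\widehat m_n)\le\mathcal D_p(r)$ for every finite sample with $X_i\in\mathcal X$ and $Y_i>0$. For $p=0$, linearity extends the inequality to real responses. Let $\Lambda_p$ be the supremum of $\mathcal D_p(\widehat m_n)/\mathcal D_p(r)$ over such samples with $\mathcal D_p(r)>0$. Replicates whose mean equals the start give the ratio 1, so safety means $\Lambda_p=1$.

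Safety is a deterministic property. It therefore also covers an estimated start and a data-driven bandwidth, whenever the selected pair is safe. Our negative results concern a given start, which need not be the one fitted to the unfavourable sample.

The first theorem removes the sample from the problem. We write $A\succeq0$ when all finite principal submatrices of $A$ are positive semidefinite.

**Theorem 1** *Let $0\le p\le3$, $r>0$ and $\nu=r^{2-p}$. Then $K$ is $p$-safe for $r$ if and only if $A_y\succeq0$ for every $y\in\mathcal X$, where*

$$A_y(x,z)=\frac{K(x,y)K(z,x)}{\nu(x)}+\frac{K(z,y)K(x,z)}{\nu(z)}-\frac{K(x,y)K(z,y)}{\nu(y)}. \tag{4}$$

*Moreover, whether or not $K$ is safe,*

$$\Lambda_p\ge\sup_{x\ne z}\frac{\nu(x)K(x,z)}{4\,\nu(z)K(x,x)}. \tag{5}$$

The start and the loss thus enter only through the weight $\nu$. From now on $0\le p\le3$, and we say that $K$ is *safe for $\nu$* when all the matrices (4) are positive semidefinite.

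**Corollary 1** *If $K$ is safe for $\nu$, then for all $x,y,z\in\mathcal X$,*

$$K(x,z)\le2K(x,x)\frac{\nu(z)}{\nu(x)},\qquad K(x,z)^2K(z,y)\le4K(x,x)K(z,z)K(x,y)\frac{\nu(z)}{\nu(x)}. \tag{6}$$

*On $\mathcal X=\mathbb N$, the following kernels are therefore unsafe for every start and every bandwidth: the discrete triangular kernel $\{(a+1)^h-|x-z|^h\}_+$ with arm $a\ge1$; the binomial kernel $\mathcal B\{x+1,(x+h)/(x+1)\}$ with $h<1$; the Poisson kernel $\mathcal P(x+h)$; and the negative binomial kernel $\mathcal{NB}\{x+1,(x+1)/(2x+1+h)\}$.*

For these kernels see Kokonendji et al. (2007) and Kokonendji and Senga Kiessé (2011).

To find safe kernels, we ask for more. For a convex $C^2$ function $\phi$ on $(0,\infty)$, put $B_\phi(u,w)=\phi(u)-\phi(w)-\phi'(w)(u-w)$. With $U_i=Y_i/r(X_i)$, define the gain

$$\Delta_\phi=\sum_{i=1}^n\nu(X_i)\big[B_\phi(U_i,1)-B_\phi\{U_i,\widehat\omega_n(X_i)\}\big]. \tag{7}$$

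When $\phi''(t)=2t^{-p}$ and $\nu=r^{2-p}$, homogeneity of $\ell_p$ gives $\Delta_\phi=\mathcal D_p(r)-\mathcal D_p(\widehat m_n)$.

**Theorem 2** *Let $\mathcal X$ be finite, let $\nu>0$, and suppose that $K$ has an inverse $L$. Then $\Delta_\phi\ge0$ for every sample with positive responses and every convex $C^2$ function $\phi$ if and only if*

$$L(x,z)\le0\ \text{ for }x\ne z,\qquad \sum_x\nu(x)L(x,z)\ge0\ \text{ for all }z. \tag{8}$$

*In particular, (8) implies that $K$ is safe for $\nu$.*

Condition (8) says that $K$ is a Green matrix for which $\nu$ is an excessive measure. The necessity part is a form of the classical characterization of potential matrices by a maximum principle; see Dellacherie et al. (2014).

## 3 Safe semiparametric count regression estimators

We now consider the geometric kernel (e.g. Racine and Li, 2004)

$$K(x,z)=h^{|x-z|},\qquad h=e^{-\gamma}\in(0,1).$$

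Normalized on $\mathbb Z$, it has mean $x$ and variance $2h/(1-h)^2$, so it is a discrete associated kernel.

### 3.1 Univariate case

Let $\mathcal W_b$ be the class of weights on $\mathbb N$ with $|\log\nu(x+1)-\log\nu(x)|\le b$ for all $x$.

**Theorem 3** *Let $K$ be the geometric kernel on $\mathbb N$ and let $b\ge0$.*

*(i) $K$ is safe for every $\nu\in\mathcal W_b$ if and only if*

$$\sinh\frac{\gamma+b}{2}\le\frac{\sqrt3}{2}\sinh\gamma. \tag{9}$$

*(ii) $K$ is safe for every log-concave $\nu\in\mathcal W_b$ if and only if $b\le\gamma$.*

*(iii) For $r(x)=e^{\beta_0+\beta x}$, one has $\Lambda_p=1$ if $h\le e^{-|(2-p)\beta|}$, and $\Lambda_p=\infty$ otherwise.*

For small $b$, the threshold in (9) is $\gamma\approx b/(\sqrt3-1)$.

No other symmetric kernel can do much better for a log-linear start. By (6), a safe kernel $\kappa(|x-z|)$ satisfies $\kappa(j)\le2\kappa(0)e^{-|(2-p)\beta|j}$. Up to the factor 2, the geometric kernel at its threshold is thus the widest one.

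### 3.2 Known parametric start

When the start is fixed in advance, safety yields bounds on bias and variance that hold for every $n$ and every design.

**Corollary 2** *In model (1), let $\mathrm{Var}(Y_i|X_i)\le\sigma^2$. Let $r$ and $K$ be nonrandom, with $K$ 0-safe for $r$. Conditionally on the design,*

$$\sum_{i=1}^n\mathrm{Bias}^2\{\widehat m_n(X_i)\}\le\min_{c\in\mathbb R}\sum_{i=1}^n\{m(X_i)-c\,r(X_i)\}^2.$$

*If moreover $d=1$ and $K$ is geometric, then*

$$\sum_{i=1}^n\mathrm{Var}\{\widehat m_n(X_i)\}\le2\sigma^2\Big\{1+\frac{1-h}{1+h}\big(\max_iX_i-\min_iX_i\big)\Big\}.$$

This compares the bias of $\widehat m_n$ with the error of its start, not with the bias of the Nadaraya-Watson estimator.

### 3.3 Multivariate case

Let $\mathcal X=\mathbb N^d$ and $r(x)=\exp(\beta_0+\beta^\top x)$, and put $b=(2-p)\beta=(b_1,\dots,b_d)^\top$.

The geometric kernel has two natural extensions. The first is the *random walk kernel* $K=\sum_{j\ge0}h^jP^j$, where $0<h<1$ and $P$ is the transition matrix of the simple random walk on $\mathbb Z^d$. After multiplication by $1-h$, its rows are probability mass functions with mean $x$ and total variance $h/(1-h)$. For $d=1$ it is a reparametrized geometric kernel.

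**Theorem 4** *For the random walk kernel and a log-linear start, $\Lambda_p=1$ if $h\sum_{k=1}^d\cosh b_k\le d$, and $\Lambda_p=\infty$ otherwise.*

The second extension is the usual product kernel $K(x,z)=\prod_ke^{-\gamma_k|x_k-z_k|}$. By Theorem 3, it can only be safe if $|b_k|\le\gamma_k$ for all $k$. We leave aside the case of equality and put

$$v_k^\pm=\frac{\sinh^2\{(\gamma_k\pm|b_k|)/2\}}{\sinh^2\gamma_k},\qquad \alpha_k=\arcsin\sqrt{v_k^+}. \tag{10}$$

Let $V_k$ be uniform on $[v_k^-,v_k^+]$ (a constant if $b_k=0$) and let $\Phi_k$ be uniform on $(0,\pi)$, all these variables being independent.

**Theorem 5** *Suppose that $|b_k|<\gamma_k$ for all $k$. The product geometric kernel is $p$-safe for the log-linear start if and only if*

$$\sum_{k=1}^d\alpha_k\le\frac\pi2\quad\text{and}\quad J:=\mathbb E\bigg[\Big\{\mathrm{Re}\prod_{k=1}^d\big(\sqrt{1-V_k}+\mathrm i\sqrt{V_k}\cos\Phi_k\big)\Big\}^{-1}\bigg]\le2. \tag{11}$$

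Each covariate thus uses up an angle $\alpha_k$, which grows with its bandwidth and with the slope of the start. The condition on $J$ can often be settled at once.

**Corollary 3** *Under the assumptions of Theorem 5, the following hold.*

*(i) The kernel is safe if $\sum_k\alpha_k\le\pi/3$.*

*(ii) If $d\ge4$, $\gamma_k=\gamma$ and $|b_k|=b_*$ for all $k$, it is safe if and only if*
$$\sinh\frac{\gamma+b_*}{2}\le\sin\Big(\frac{\pi}{2d}\Big)\sinh\gamma.$$

*(iii) Let $b=0$ and let the bandwidth $h$ be common to all covariates. For $d\le2$ the kernel is always safe. For $d=3$ there is $h_3\in(0,1)$ such that it is safe if and only if $h\le h_3$.*

For $b=0$, the condition in (ii) reads $\sqrt h/(1+h)\le\sin\{\pi/(2d)\}$. The product kernel then needs $h=O(d^{-2})$, whereas the random walk kernel is safe for every $h$.

## 4 Applications

We draw the consequences for the kernels and starts of Abdous et al. (2012), without reanalysing their data.

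### 4.1 Discrete triangular kernel

By Corollary 1, an increase of the RMSE is possible at every bandwidth, not only at $h=3.5$.

For an explicit example, take $a=1$ and $h=1$. The weights are $(1,2,1)$ and the kernel is positive definite. Observe $Y=1$ once at $x=0$, $Y=2$ twice at $x=1$, and $Y=1$ ninety-five times at $x=2$. The least squares constant start has residual sum of squares $2-4/98\approx1.959$. The corrected values are $3/2$, $26/25$ and $97/96$, with residual sum of squares

$$\frac14+2\Big(\frac{24}{25}\Big)^2+\frac{95}{96^2}\approx2.104.$$

### 4.2 Logistic and generalized linear starts

The logistic start $r(x)=\beta_1/[1+\exp\{-(x-\beta_2)/\beta_3\}]$, with $\beta_1,\beta_3>0$, is log-concave, and the increments of $\log r$ are below $1/\beta_3$. By Theorem 3, the geometric correction never increases the RMSE if $h\le e^{-2/\beta_3}$. It never increases the Poisson deviance if $h\le e^{-1/\beta_3}$. Both rules are sharp over the family, as is seen by letting $\beta_2\to\infty$ in (5).

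These bandwidths are far from interpolation. For mortality growing by about 10% per year of age ($\beta_3=10$), the first rule allows $h\approx0.82$, a kernel with a standard deviation of seven years.

For $r(x)=\exp(\beta_1+\beta_2x+\beta_3\log x)$ on $x\ge1$ and squared error, take $b=2\max(|\beta_2|,|\beta_2+\beta_3\log2|)$. Then $h\le e^{-b}$ suffices when $\beta_3\ge0$, and (9) suffices in general.

### 4.3 Steep starts

If these rules are too restrictive, the kernel can be adapted to the start. For $K(x,z)=K_0(x,z)\nu(z)$, the matrix (4) equals $\nu(y)$ times the matrix of $K_0$ with weight 1. Hence, with $K_0$ the univariate geometric kernel or the random walk kernel,

$$\widetilde m_n(x)=r(x)\,\frac{\sum_iK_0(x,X_i)\,r(X_i)^{1-p}\,Y_i}{\sum_iK_0(x,X_i)\,r(X_i)^{2-p}}$$

satisfies $\mathcal D_p(\widetilde m_n)\le\mathcal D_p(r)$ for every positive start and every bandwidth. This estimator is a regression analogue of the density estimators of Naito (2004), and it reduces to (2) for $p=2$.

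## 5 Proofs

Products and quotients of vectors are taken coordinatewise. Let $\mathcal S$ be the set of observed covariate values, $f_x$ the number of observations at $x$, and $g_x$ the sum of the corresponding $U_i$. On $\mathcal S$ we have $\widehat\omega_n=w:=Kg/Kf$. Adding an affine function to $\phi$ does not change $B_\phi$, so we assume $\phi(1)=\phi'(1)=0$. Then $\phi\ge0$, and (7) becomes

$$\Delta_\phi=\sum_{x\in\mathcal S}\nu_x\{f_x\phi(w_x)+(g_x-f_xw_x)\phi'(w_x)\}. \tag{12}$$

### 5.1 Proof of Theorem 1

For any positive vector $f$ on $\mathcal S$, put $S_fu=K(fu)/Kf$ and $\|u\|_f^2=\sum_x\nu_xf_xu_x^2$. The adjoint of $S_f$ for this norm is $S_f^*u=K^\top a/\nu$, where $a=\nu fu/Kf$. Therefore

$$\|u\|_f^2-\|u-S_f^*u\|_f^2=2\sum_x\frac{a_x(Kf)_x(K^\top a)_x}{\nu_x}-\sum_y\frac{f_y(K^\top a)_y^2}{\nu_y}=\sum_{y\in\mathcal S}f_y\,a^\top A_ya.$$

The map $u\mapsto a$ is bijective, and an operator has the same norm as its adjoint. Thus

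$$\|I-S_f\|_f\le1\iff\sum_{y\in\mathcal S}f_yA_y\succeq0\ \text{ on }\mathcal S. \tag{13}$$

The condition on the right is linear in the design.

*Necessity.* Let $f$ be a vector of positive integers, and give every observation at $x$ the response $r(x)(1+\varepsilon u_x)$. As $\varepsilon\to0$,

$$\mathcal D_p(r)-\mathcal D_p(\widehat m_n)=\varepsilon^2\big(\|u\|_f^2-\|u-S_fu\|_f^2\big)+o(\varepsilon^2).$$

Safety therefore implies both sides of (13). Dividing by $f_y$ and letting $f_y\to\infty$ gives $A_y\succeq0$ on $\mathcal S$, which is an arbitrary finite set containing $y$.

*Sufficiency.* For $t\in[0,1]$ let $\psi_t(w)=(w-1)^2/(1-t+tw)$, so that $\psi_t''(w)=2(1-t+tw)^{-3}$. Put

$$f^t=(1-t)f+tg,\qquad u=\frac{g-f}{f^t},\qquad \tau=S_{f^t}u=\frac{w-1}{1-t+tw}.$$

Direct calculation gives $\psi_t'(w)=2\tau-t\tau^2$ and $\psi_t(w)-(w-1)\psi_t'(w)=-\tau^2$. By (12),

$$\Delta_{\psi_t}=\sum_x\nu_x\{2(g_x-f_x)\tau_x-f_x^t\tau_x^2\}=\|u\|_{f^t}^2-\|u-S_{f^t}u\|_{f^t}^2.$$

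This is nonnegative, by (13) applied to $f^t$.

Now let $\zeta$ have the beta law with parameters $(p,3-p)$, with $\zeta=0$ if $p=0$ and $\zeta=1$ if $p=3$. Euler's integral gives $\mathbb E(1-\zeta+\zeta w)^{-3}=w^{-p}$. So $\phi=\mathbb E\psi_\zeta$ has $\phi''(w)=2w^{-p}$. Since (12) is linear in $\phi$, we get $\mathcal D_p(r)-\mathcal D_p(\widehat m_n)=\mathbb E\Delta_{\psi_\zeta}\ge0$.

*The bound (5).* Take $\mathcal S=\{x,z\}$ with $K(x,z)>0$. Let the responses be $r(x)$ at $x$ and $r(z)(1+\varepsilon)$ at $z$. Keeping only the observations at $x$ in $\mathcal D_p(\widehat m_n)$ and letting $\varepsilon\to0$, we obtain

$$\Lambda_p\ge\frac{f_x\nu_x}{f_z\nu_z}\Big\{\frac{f_zK(x,z)}{f_xK(x,x)+f_zK(x,z)}\Big\}^2.$$

It remains to let $f_x/f_z\to K(x,z)/K(x,x)$. ■

### 5.2 Proof of Corollary 1

The first inequality in (6) follows from $A_z(x,x)\ge0$. For the second, note that the first two terms of (4) also form a positive semidefinite matrix. Its $2\times2$ minor on $\{x,z\}$ gives

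$$\Big\{\frac{K(z,y)K(x,z)}{\nu_z}\Big\}^2\le\frac{4K(x,y)K(x,x)K(z,y)K(z,z)}{\nu_x\nu_z},$$

which implies the claim. Thus, whenever $K(x,z)>0$, the row $K(z,\cdot)$ is bounded by a multiple of $K(x,\cdot)$.

Take $z=x+1$. For the triangular and binomial kernels, this fails at $y=x+a+1$ and $y=x+2$ respectively, where $K(x,y)=0<K(z,y)$. For the Poisson kernel, $K(z,y)/K(x,y)$ grows geometrically in $y$. For the negative binomial kernel, this ratio is proportional to $(x+1+y)q^y$ for some $q>0$. Either it or its reciprocal is then unbounded, and both $K(x,z)$ and $K(z,x)$ are positive. ■

### 5.3 Proof of Theorem 2

Assume (8), and first let $f$ and $g$ be positive on all of $\mathcal X$. With $c=Kf$ we have $f=Lc$ and $g=L(cw)$. Substitution in (12) gives

$$\begin{aligned}\Delta_\phi&=\sum_{x,z}\nu_xL(x,z)c_z\{\phi(w_x)+\phi'(w_x)(w_z-w_x)\}\\&=\sum_z\Big\{\sum_x\nu_xL(x,z)\Big\}c_z\phi(w_z)-\sum_{x\ne z}\nu_xL(x,z)c_zB_\phi(w_z,w_x)\ \ge0.\end{aligned}$$

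In general, apply this to $f+\varepsilon$ and $g+\varepsilon$. The vector $w$ stays in a compact subset of $(0,\infty)^{\mathcal X}$, so the terms of (12) at unobserved points vanish as $\varepsilon\to0$.

Conversely, fix $q\in\mathbb R^{\mathcal X}$ and take one observation at each point, with $U=1+\varepsilon Lq$ and $\varepsilon>0$ small. Then $w-1=\varepsilon q/K\mathbf 1$. Let $\phi$ run through convex $C^2$ functions vanishing on $(0,1]$ such that $\phi(t)\to(t-1)_+$ and $\phi'(t)\to1$ for $t>1$. In the limit, (12) gives

$$\sum_{x:\,q_x>0}\nu_x(Lq)_x\ge0.$$

Write $\delta_x$ for the unit vector at $x$. The choices $q=t\delta_x-\delta_z$ and $q=\delta_z+t\mathbf 1$, with $t\downarrow0$, yield the two parts of (8). ■

### 5.4 A tridiagonal reduction

Let $K$ be the geometric kernel on $\mathbb Z$. Suppose that $\nu(0)=1$ and that the increments of $\log\nu$ are bounded in absolute value by $b<\gamma$. Put $\delta=\delta_0$ and

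$$\lambda_x=K(x,0)/\nu(x),\qquad G(x,z)=K(x,z)(\lambda_z/\lambda_x)^{1/2}.$$

Since $G(x,z)\le e^{-(\gamma-b)|x-z|/2}$, the operator $G$ is bounded on $\ell^2(\mathbb Z)$.

The inverse of $K$ is tridiagonal, with $\coth\gamma$ on the diagonal and $-1/(2\sinh\gamma)$ next to it. Hence $M=G^{-1}$ is bounded and tridiagonal. Write $M=R+Q$, with $R$ symmetric and $Q$ skew-symmetric. For neighbours $x,x'$ with $|x'|=|x|+1$, put $\eta=\frac12\log(\lambda_x/\lambda_{x'})$, so that $0<\eta\le(\gamma+b)/2<\gamma$. Then

$$R(x,x)=\coth\gamma,\qquad R(x,x')=-\frac{\cosh\eta}{2\sinh\gamma},\qquad Q(x,x')=\frac{\sinh\eta}{2\sinh\gamma}.$$

By diagonal dominance, $R$ is positive and invertible.

Dividing $A_0(x,z)$ by $(\lambda_x\lambda_z)^{1/2}$ gives the matrix $G+G^\top-G\delta\delta^\top G^\top$. Finitely supported vectors are dense in $\ell^2$. Multiplying by $M$ on the left and by $M^\top$ on the right, we therefore get

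$$A_0\succeq0\iff M+M^\top\succeq\delta\delta^\top. \tag{14}$$

Suppose now that $\eta$ takes a constant value $\eta_+$ on one half-line and $\eta_-$ on the other, and let $v^\pm=\sinh^2\eta_\pm/\sinh^2\gamma$. For small real $s$, the $\ell^2$ solution of $(R+sQ)u=\delta$ is geometric on each half-line. The equation at 0 becomes $(\coth\gamma-\rho_+-\rho_-)u_0=1$, where $\rho_\pm$ is the smaller root of

$$\rho^2-\rho\coth\gamma+\frac{\cosh^2\eta_\pm-s^2\sinh^2\eta_\pm}{4\sinh^2\gamma}=0.$$

The discriminant is $1-v^\pm+s^2v^\pm$, so

$$\langle\delta,(R+sQ)^{-1}\delta\rangle=\frac{2}{\sqrt{1-v^++s^2v^+}+\sqrt{1-v^-+s^2v^-}}. \tag{15}$$

We shall also use the following consequence of the Cauchy-Schwarz inequality. For a bounded operator $C\succeq0$,

$$C\succeq\xi\xi^*\iff\sup_{\varepsilon>0}\,\langle\xi,(C+\varepsilon I)^{-1}\xi\rangle\le1. \tag{16}$$

### 5.5 Proof of Theorem 3

(i) Assume (9), which forces $b<\gamma$. Extend $\nu$ to $\mathbb Z$ by a constant and fix $y$. After translation and scaling, $y=0$ and $\nu(0)=1$. By (14) we must show that $2R\succeq\delta\delta^\top$.

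Let $R_*$ correspond to the weight $e^{b|x|}$, for which $\eta\equiv(\gamma+b)/2$. Comparing entries gives $u^\top Ru\ge|u|^\top R_*|u|$, so it suffices to treat $R_*$. By (15) with $s=0$,

$$\langle\delta,R_*^{-1}\delta\rangle=(1-v)^{-1/2},\qquad v=\frac{\sinh^2\{(\gamma+b)/2\}}{\sinh^2\gamma}.$$

By (16), $2R_*\succeq\delta\delta^\top$ if and only if $v\le3/4$, which is (9).

Conversely, if (9) fails, it also fails for some $b'\le b$ with $b'<\gamma$. For the weight $e^{b'|x|}$, the matrix $A_0$ is then not positive semidefinite on some finite set containing 0. Translating this set into $\mathbb N$ gives an unsafe weight in $\mathcal W_b$.

(ii) and (iii). On a finite interval with at least two points,

$$(1-h^2)K^{-1}\ \text{ is tridiagonal, with diagonal }(1,1+h^2,\dots,1+h^2,1)\text{ and off-diagonal }-h. \tag{17}$$

Condition (8) thus requires $h\nu(x')\le\nu(x)$ at an endpoint $x$ with neighbour $x'$, and $\nu(x-1)+\nu(x+1)\le(h+1/h)\nu(x)$ at interior points.

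Let $\nu\in\mathcal W_b$ be log-concave with $b\le\gamma$. The endpoint condition is immediate. At an interior point, $t=\nu(x+1)/\nu(x)$ lies in $[h,1/h]$, and log-concavity gives $\nu(x-1)/\nu(x)\le1/t$. Since $t+1/t\le h+1/h$, Theorem 2 applies, and every sample lies in such an interval.

Finally, if $\nu(x)\propto e^{\pm bx}$ with $b>\gamma$, then (5) gives $\Lambda_p\ge e^{(b-\gamma)j}/4$ for every $j\ge1$. ■

### 5.6 Proof of Corollary 2

The vector of fitted values is $HY$, where the $n\times n$ matrix $H$ depends only on the design and leaves $\{r(X_i)\}_i$ fixed. Safety and linearity give $\|I-H\|\le1$ in the Euclidean norm. The bias vector is $(H-I)(m-cr)$ for every $c$, which proves the first bound.

The same norm inequality reads $H^\top H\preceq H+H^\top$. The total variance is therefore at most $2\sigma^2\,\mathrm{tr}H$. For the geometric kernel, let $L$ be its inverse on the range of the data and let $c=Kf$. Since $L$ is symmetric with nonpositive off-diagonal entries, and $t+1/t\ge2$,

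$$\mathrm{tr}H=\sum_x\frac{f_x}{c_x}=\sum_{x,z}L(x,z)\frac{c_z}{c_x}\le\sum_{x,z}L(x,z).$$

By (17), the last sum equals $1+(\max_iX_i-\min_iX_i)(1-h)/(1+h)$. When all $X_i$ coincide, $\mathrm{tr}H=1$ directly. ■

### 5.7 Proof of Theorem 4

Assume that $h\sum_k\cosh b_k\le d$. Let $P_{\mathcal C}$ be the restriction of $P$ to a cube $\mathcal C\subset\mathbb Z^d$ containing the sample. The matrix $L=I-hP_{\mathcal C}$ has nonpositive off-diagonal entries, and

$$\sum_x\nu(x)L(x,z)\ge\nu(z)\Big(1-\frac hd\sum_k\cosh b_k\Big)\ge0.$$

By Theorem 2, the kernel $L^{-1}=\sum_jh^jP_{\mathcal C}^j$ is safe. It increases to $K$ as $\mathcal C\uparrow\mathbb Z^d$, and the deviance inequality passes to the limit.

Conversely, let $\Lambda_p<\infty$. By (5), $K(0,u)\le Ce^{b^\top u}$ on $\mathbb Z^d$ for some constant $C$. Also $K(0,u)\le h^{|u|_1}/(1-h)$. A weighted geometric mean of these two bounds shows that, for $0<t<1$,

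$$\sum_{j\ge0}\Big\{\frac hd\sum_k\cosh(tb_k)\Big\}^j=\sum_uK(0,u)e^{-tb^\top u}<\infty.$$

Hence $h\sum_k\cosh(tb_k)<d$, and we let $t\uparrow1$. ■

### 5.8 Proof of Theorem 5

Since $\nu$ is log-linear, each $A_y$ is a positive multiple of a translate of $A_0$. Every finite subset of $\mathbb Z^d$ can be translated into $\mathbb N^d$. So safety means $A_0\succeq0$ on $\mathbb Z^d$.

All the objects of Section 5.4 factorize over coordinates, and (14) holds with $M=M_1\otimes\dots\otimes M_d$. For the factor $M_k=R_k+Q_k$ we have $\eta_\pm=(\gamma_k\pm|b_k|)/2$. On the complex space $\ell^2(\mathbb Z)$, write

$$M_k=R_k^{1/2}(I+\mathrm iT_k)R_k^{1/2},\qquad \xi_k=R_k^{-1/2}\delta,$$

where $T_k$ is bounded and self-adjoint. Let $\mu_k$ be the spectral measure of $T_k$ at $\xi_k$.

We first identify $\mu_k$. The right side of (15) equals $\mathbb E(1-V_k+s^2V_k)^{-1/2}$. For $a>0$ and real $a'$, we have $\mathbb E(a+\mathrm ia'\cos\Phi_k)^{-1}=(a^2+a'^2)^{-1/2}$. Hence, for small $s$,

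$$\int\frac{\mu_k(dt)}{1+\mathrm ist}=\mathbb E\,\frac1{\sqrt{1-V_k}+\mathrm is\sqrt{V_k}\cos\Phi_k}.$$

A compactly supported measure is determined by its moments. So, for every nonnegative Borel function $\chi$,

$$\int\chi\,d\mu_k=\mathbb E\Big[(1-V_k)^{-1/2}\,\chi\Big(\sqrt{V_k/(1-V_k)}\,\cos\Phi_k\Big)\Big]. \tag{18}$$

In particular, the support of $\mu_k$ is $[-\tan\alpha_k,\tan\alpha_k]$.

This interval is the whole spectrum of $T_k$. Indeed, the Hermitian tridiagonal operators $R_k\pm\mathrm i\cot(\alpha_k)Q_k$ have diagonal $\coth\gamma_k$. Their off-diagonal entries have modulus

$$\frac{(1+\sinh^2\eta_\pm/\sin^2\alpha_k)^{1/2}}{2\sinh\gamma_k}\le\frac{\coth\gamma_k}2.$$

They are thus positive semidefinite, which means that $\|T_k\|\le\tan\alpha_k$.

Now put

$$F(t)=\mathrm{Re}\prod_k(1+\mathrm it_k)=\cos\Big(\sum_k\arctan t_k\Big)\prod_k(1+t_k^2)^{1/2}.$$

The $T_k$ act on different tensor factors and commute. Multiplying (14) on both sides by $\bigotimes_kR_k^{-1/2}$ turns it into

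$$2F(T_1,\dots,T_d)\succeq\xi\xi^*,\qquad \xi=\xi_1\otimes\dots\otimes\xi_d.$$

The operator on the left is positive semidefinite if and only if $F\ge0$ on the product of the spectra, that is, if and only if $\sum_k\alpha_k\le\pi/2$. In that case, (16) and monotone convergence show that the inequality holds if and only if $\int F^{-1}\,d(\mu_1\otimes\dots\otimes\mu_d)\le2$. By (18), this integral is $J$. ■

### 5.9 Proof of Corollary 3

Write $V_k=\sin^2\theta_k$ with $0<\theta_k\le\alpha_k$, and $c_k=\cos\Phi_k$. Given these variables, let $\varsigma_k$ be independent signs with means $c_k$. The real part in (11) is then

$$\Pi=\mathbb E_\varsigma\cos\Big(\sum_k\varsigma_k\theta_k\Big).$$

If $\sum_k\alpha_k\le\pi/3$, then $\Pi\ge1/2$, which proves (i).

Let $J(\theta)$ be the expectation of $1/\Pi$ for fixed $\theta=(\theta_1,\dots,\theta_d)$. It equals $\prod_k(\cos\theta_k)^{-1}$ times the expectation of $1/F(c_1\tan\theta_1,\dots,c_d\tan\theta_d)$. On the region $\sum_k\theta_k\le\pi/2$, the function $1/F$ is convex in each argument, and each $c_k$ is symmetric. Hence $J(\theta)$ is nondecreasing in each $\theta_k$ on that region.

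We use the integral of Watson (1939),

$$W=\mathbb E\Big\{1-\frac{c_1c_2+c_2c_3+c_3c_1}3\Big\}^{-1}=\frac{9\,\Gamma(1/3)^6}{2^{14/3}\pi^4}=1.3446\ldots$$

(ii) The stated inequality is $\sum_k\alpha_k\le\pi/2$. By monotonicity, it suffices to show that $J(\theta)\le2$ when all $\theta_k=\pi/(2d)$.

Let $\bar\varsigma$ be the average of the signs, so that either $|\bar\varsigma|=1$ or $|\bar\varsigma|\le1-2/d$. By the product formula for the cosine, $\cos(\pi t/2)/(1-t^2)$ decreases on $[0,1)$. Therefore

$$\Pi\ge\frac{d^2\sin(\pi/d)}{4(d-1)}\,\mathbb E_\varsigma(1-\bar\varsigma^2)=\frac d4\sin\Big(\frac\pi d\Big)(1-\bar q)\ge\frac{1-\bar q}{\sqrt2},$$

where $\bar q$ is the average of $c_jc_k$ over all pairs $j<k$. It is also the average of $(c_jc_k+c_kc_l+c_lc_j)/3$ over all triples. Jensen's inequality gives $\mathbb E(1-\bar q)^{-1}\le W$, so $J(\theta)\le\sqrt2\,W<1.91$.

(iii) Here $\theta_k=\alpha$ with $\sin\alpha=\sqrt h/(1+h)$, and $\alpha$ increases from 0 to $\pi/6$ as $h$ runs over $(0,1)$. For $d\le2$, part (i) applies. For $d=3$, the angle condition holds and

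$$J=\cos^{-3}\alpha\;\mathbb E\{1-(c_1c_2+c_2c_3+c_3c_1)\tan^2\alpha\}^{-1}.$$

This is continuous and nondecreasing in $\alpha\in(0,\pi/6)$, and it tends to 1 as $\alpha\to0$. By Fatou's lemma, its limit at $\pi/6$ is at least $(2/\sqrt3)^3W>2.07$. Hence $\{h:J\le2\}=(0,h_3]$ for some $h_3\in(0,1)$. ■
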